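\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathbb D}
\newcommand{\I}{\mathbb I}
\newcommand{\Gh}{G_{\rm h}}
\newcommand{\dB}{d_{\rm B}}
\newcommand{\dW}{d_{\rm W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Secret-Key Requirements for Covert Transmission of Long Sources Over AWGN Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much secret key is needed to convey a long source covertly over additive white Gaussian noise (AWGN) channels. The source has $k$ independent standard Gaussian or uniform binary symbols, the channel is used $n$ times, the Kullback--Leibler (KL) divergence at the adversary is at most a constant $\delta$, and the adversary's noise variance is $\sigma^2<1$ times that of the receiver. For all $n$, $k$ and key sizes $K$, the largest reduction in total mean squared error has order $\min\{k,\sqrt n,\sqrt{k(1+\log K)}\}$. When $\sqrt n\ll k\ll n$ and $K\to\infty$, we determine it exactly to first order. In this range, the shortest key that attains the unlimited-key optimum has $(1-\sigma^4)\delta n/k$ nats to first order. It is proportional to the bandwidth expansion factor and is negligible compared with the order $\sqrt n$ needed for messages. The bit error rate behaves differently. For a binary source with $k\gg\sqrt n$, a key of length $o(\sqrt n)$ yields asymptotically at most a fraction $\sqrt{2/\pi}$ of the best advantage over guessing, and the full advantage costs $(1-\sigma^2)\sqrt{n\delta}$ nats to first order. All converses allow arbitrary randomized encoders. The main converse rests on a blocklength-free estimation inequality, proved with posterior replicas and Pr\'ekopa's theorem.
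\end{abstract}

\section{Introduction}
In covert communication, a transmitter Alice sends data to a receiver Bob, while an adversary Willie must remain unsure whether anything was sent. The basic limitation is the square-root law of Bash, Goeckel and Towsley \cite{Bash}: $n$ uses of an AWGN channel carry only $O(\sqrt n)$ covert bits. The leading constants were found by Wang, Wornell and Zheng \cite{WWZ} and by Bloch \cite{Bloch}. Second-order terms were later obtained for discrete memoryless channels (DMCs) \cite{TB} and, with an unrestricted key, for multiple-antenna Gaussian channels \cite{LWZ}.

Covertness generally consumes a secret key. No key is needed when Willie's channel is sufficiently worse than Bob's \cite{Che,Bloch}. When it is better, the optimal throughput over a DMC requires a key of length proportional to $\sqrt n$ \cite{Bloch}, and shorter keys reduce the throughput \cite{BSWkey}. For AWGN channels with noise ratio $\sigma^2<1$ and KL budget $\delta$, Yu, Ying, Wei and Zhang \cite{Yu} construct truncated Gaussian codes whose message and key lengths come arbitrarily close, to first order, to $\sigma^2\sqrt{n\delta}$ and $(1-\sigma^2)\sqrt{n\delta}$ nats. They interpret the key as covering a deficit. Willie's output resembles noise only if the input is random enough, and a message that Bob can decode is too short to provide that randomness.

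This interpretation suggests a question. Suppose that Alice holds far more data than Bob could decode, and wants only to improve his estimate of it. The data then has randomness to spare. \emph{Is a key still needed, and how long must it be?} The two extremes give very different answers. With $k=n$ Gaussian symbols, uncoded transmission \cite{Goblick} at low power is covert without any key. With a decodable message, the key has length of order $\sqrt n$. The closest work that we know is by Bounhar, Sarkiss and Wigger \cite{BSWjscc}. They show for DMCs that a nontrivial distortion per symbol requires $k=O(\sqrt{n\delta})$, and that separate source and channel coding is then optimal. To our knowledge, the key requirement for longer sources has not been studied.

In this paper, we measure performance by the \emph{total} reduction in distortion, which remains informative when the reduction per symbol vanishes. We consider Gaussian and binary sources with fixed $\sigma<1$ and $\delta>0$, and obtain the following results.
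\begin{enumerate}
\item \emph{Scaling law:} For all $n,k,K$, the best reduction in total mean squared error (MSE) has order $\min\{k,\sqrt n,\sqrt{k(1+\log K)}\}$. With a bounded key, channel uses beyond the first $k$ therefore improve it by at most a constant factor.

\item \emph{Exact distortion--key tradeoff:} For $\sqrt n\ll k\ll n$ and $K\to\infty$, we give matching first-order achievability and converse bounds. The unlimited-key optimum needs $(1-\sigma^4)\delta n/k$ nats of key. It is attained by uncoded time hopping in which Bob finds part of the hopping pattern by himself.

\item \emph{The price of hard decisions:} For a binary source with $k\gg\sqrt n$, the best bit error rate needs the full message key of $(1-\sigma^2)\sqrt{n\delta}$ nats, however long the source is. With a key of length $o(\sqrt n)$, no encoder avoids the loss by a factor $2/\pi$ that is familiar from hard-decision detection \cite{VO}.
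\end{enumerate}

Table~\ref{tab:comparison} compares these results with earlier ones. Our achievability proofs combine known tools: secret slot selection \cite{Bash}, pulse-position signaling \cite{BG}, and channel resolvability \cite{Hayashi,Cuff,Bloch}. The converses need a different method. The usual bound on the key counts codewords, whereas here the input can have unlimited entropy and can depend on the source in any way.

\begin{table}[t]
\centering
\caption{First-order key lengths when Willie has the better channel.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Reference & Channel & Objective & Key length (nats)\\
\midrule
\cite{Bash} & AWGN & Message of order $\sqrt n$ bits & $O(\sqrt n\log n)$, sufficient\\
\cite{Bloch} & DMC & Longest message & $\Theta(\sqrt n)$, exact constant\\
\cite{Yu} & AWGN & Longest message, to any fixed relative accuracy & Close to $(1-\sigma^2)\sqrt{n\delta}$, sufficient\\
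This work & AWGN & Least MSE, $\sqrt n\ll k\ll n$ & $(1-\sigma^4)\delta n/k$, necessary and sufficient\\
This work & AWGN & Least bit error rate, $k\gg\sqrt n$ & $(1-\sigma^2)\sqrt{n\delta}$, necessary and sufficient\\
\bottomrule
\end{tabular}
\end{table}

Section II gives the model and the main results. Section III develops the achievability and converse bounds. Section IV evaluates the key lengths numerically, and Section V lists what remains open. The longer proofs are in the Appendix.

\section{Preliminaries}
\subsection{Notations}
Logarithms are natural, and $\langle K\rangle=\{1,\dots,K\}$. Vectors and matrices are in boldface. We write $\bm x\cdot\bm y$ for the inner product, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\bm F\|_{L^2}=(\E\|\bm F\|^2)^{1/2}$. For symmetric matrices, $\preceq$ is the positive semidefinite order and $\bm A_+$ is the positive part. KL divergence and mutual information are denoted by $\D$ and $\I$, and $\Phi$ is the standard normal distribution function. We often use the Donsker--Varadhan inequality
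\begin{equation}\label{DV}
\E_P f\le \D(P\|Q)+\log\E_Q e^{f}.
\end{equation}
The supremum of $\E_Pf-\log\E_Qe^f$ over bounded measurable $f$ equals $\D(P\|Q)$.

\subsection{The Channel Model}
We use the channels of \cite{Yu}. For an input $\bm X\in\mathbb R^n$, Bob and Willie observe
\[
\bm Y=\bm X+\bm N_b,\qquad \bm Z=\bm X+\bm N_w,
\]
where $\bm N_b\sim\mathcal N(\bm0,\bm I_n)$ and $\bm N_w\sim Q_0:=\mathcal N(\bm0,\sigma^2\bm I_n)$. We put $\tau=\sigma^{-2}$.

Alice observes $\bm U\in\mathbb R^k$. Its entries are i.i.d.\ and either standard normal (the \emph{Gaussian source}) or uniform on $\{-1,1\}$ (the \emph{binary source}). In both cases,
\begin{equation}\label{subg}
\E e^{\bm\xi\cdot\bm U}\le e^{\|\bm\xi\|^2/2},\qquad \bm\xi\in\mathbb R^k.
\end{equation}
Alice and Bob share a key $S$ that is uniform on $\langle K\rangle$ and independent of $\bm U$. Willie knows the code but not $S$.

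\subsection{Definitions of Codes for Covert Source Transmission}
\begin{Definition}
A $(k,K,n,\sigma,\delta)$ code is a conditional distribution $P_{\bm X|\bm U,S}$ for which the law $Q_{\bm Z}$ of Willie's observation satisfies $\D(Q_{\bm Z}\|Q_0)\le\delta$.
\end{Definition}
Alice may thus use unlimited private randomness, and there is no separate power constraint.

\begin{Definition}
The \emph{gain} of a code is the reduction in Bob's total MSE,
\[
G:=k-\E\|\bm U-\E[\bm U|\bm Y,S]\|^2=\E\|\E[\bm U|\bm Y,S]\|^2.
\]
For the binary source, let $\varepsilon_{\rm bit}$ be the minimum of $\frac1k\sum_i\mathbb P(\hat U_i\ne U_i)$ over decoders $\hat{\bm U}(\bm Y,S)\in\{-1,1\}^k$. The \emph{hard gain} is
\[
\Gh:=k(1-2\varepsilon_{\rm bit})^2.
\]
The suprema of $G$ and $\Gh$ over $(k,K,n,\sigma,\delta)$ codes are denoted by $G^*$ and $\Gh^*$.
\end{Definition}
Since $k(1-2\varepsilon_{\rm bit})=\E[\bm U\cdot\hat{\bm U}]$ for an optimal decoder, the Cauchy--Schwarz inequality gives $\Gh\le G$.

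\subsection{Main Results and Outline of the Proof}
Throughout, $\sigma$ and $\delta>0$ are fixed. In asymptotic statements, $k$ and $K$ depend on $n$, and $n\to\infty$.

\begin{Theorem}\label{thm:order}
Let $\sigma<1$. There are constants $c,C>0$, depending only on $\sigma$ and $\delta$, such that for either source and all positive integers $n,k,K$,
\[
c\le\frac{G^*}{\min\{k,\ \sqrt n,\ \sqrt{k(1+\log K)}\}}\le C.
\]
\end{Theorem}

\begin{Theorem}\label{thm:exact}
Let $\sigma<1$, $k/\sqrt n\to\infty$ and $k/n\to0$. For either source, if $K\to\infty$, then
\begin{equation}\label{exact}
G^*=(1+o(1))\,2\sigma^2\sqrt{\min\Big\{n\delta,\ \frac{k\log K}{1-\sigma^4}\Big\}}.
\end{equation}
For an arbitrary sequence $K$, we have $G^*=(1+o(1))2\sigma^2\sqrt{n\delta}$ if and only if
\begin{equation}\label{softkey}
\liminf_{n\to\infty}\frac{\log K}{\delta n/k}\ge1-\sigma^4.
\end{equation}
\end{Theorem}

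\begin{Theorem}\label{thm:hard}
Let $\sigma<1$ and $k/\sqrt n\to\infty$, and let the source be binary.
\begin{enumerate}
\item[(a)] If $\log K=o(\sqrt n)$, then
\[
\Gh^*\le\Big(\frac2\pi+o(1)\Big)2\sigma^2\sqrt{n\delta}.
\]
Equality holds if, in addition, $k/n\to0$ and \eqref{softkey} is satisfied.
\item[(b)] We have $\Gh^*=(1+o(1))2\sigma^2\sqrt{n\delta}$ if and only if
\begin{equation}\label{hardkey}
\liminf_{n\to\infty}\frac{\log K}{\sqrt{n\delta}}\ge1-\sigma^2.
\end{equation}
\end{enumerate}
\end{Theorem}

By Lemma~\ref{lem:basic} below, neither gain exceeds $(1+o(1))2\sigma^2\sqrt{n\delta}$ for any key size. Conditions \eqref{softkey} and \eqref{hardkey} thus identify the shortest keys that are as good as an unlimited one.

\emph{Achievability:} Sections III-A to III-C analyze a random codebook of hopping patterns. The key selects a subcode, and Alice privately selects a pattern in it.

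\emph{Converse:} Revealing the key raises Willie's divergence by at most $\log K$. Section III-D shows that if Bob can estimate $\bm U$, then any less noisy observer with the key can estimate $\bm X$ to a corresponding degree. The I-MMSE relation turns this into a lower bound on the divergence. Section III-E treats hard decisions.

\subsection{Related Distributions}
\emph{1) A family of observers:} Let $(\bm B_t)_{t\ge0}$ be a standard Brownian motion in $\mathbb R^n$, independent of $(\bm U,S,\bm X)$, and let $\bm Y_t=t\bm X+\bm B_t$. Only the marginal channels matter, so we take $\bm Y=\bm Y_1$ and $\bm Z=\bm Y_\tau/\tau$. Define
\[
R(t):=\E\|\E[\bm X|\bm Y_t,S]\|^2,\qquad
D(t):=\E\,\D\big(P_{\bm Y_t|S}\,\|\,\mathcal N(\bm0,t\bm I_n)\big),
\]
and
\[
E_n:=2\sigma^2(\sqrt{n\delta}+\delta),\qquad \kappa:=\delta+\log K.
\]
We call a random variable $T$ \emph{noise-independent} if $(T,\bm U,S,\bm X)$ is independent of $\bm B$. The next lemma collects standard facts. Part (a) is a version of the power bound in \cite{WWZ,Yu}.

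\begin{Lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every code satisfies $\E\|\bm X\|^2\le E_n$.
\item[(b)] For any encoder, any random variable $T$ and any square-integrable $\bm F=\bm F(T,S)$,
\begin{equation}\label{corr}
|\E[\bm U\cdot\bm F]|\le\sqrt{2\I(\bm U;T|S)}\;\|\bm F\|_{L^2}.
\end{equation}
If $T$ is noise-independent, then $2\I(\bm U;\bm Y_t|T,S)\le t\,\E\|\bm X\|^2$. In particular, every code has $G\le E_n$.
\item[(c)] For every code, $R$ is nondecreasing, $D(t)=\frac12\int_0^tR$, and $D(\tau)\le\kappa$. Hence
\begin{equation}\label{Rbound}
R(\lambda)\le\frac{2\kappa}{\tau-\lambda},\qquad 0<\lambda<\tau.
\end{equation}
\end{enumerate}
\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

\emph{2) Hopping patterns:} Suppose that $k\le n$, and let $b=\lfloor n/k\rfloor$. Divide $kb$ of the channel uses into $k$ frames of $b$ slots. Under a pattern $\bm\pi\in\langle b\rangle^k$, Alice sends $\sqrt P\,U_i$ in slot $\pi_i$ of frame $i$, and sends zero elsewhere. Put
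\[
l_p(z):=\E e^{\sqrt p\,U_1z-pU_1^2/2},\qquad
L_{p,\bm\pi}(\bm z):=\prod_{i=1}^kl_p(z_{i,\pi_i}),\qquad
\bar L_p(\bm z):=\prod_{i=1}^k\frac1b\sum_{j=1}^bl_p(z_{i,j}).
\]
Relative to $\mathcal N(\bm0,\bm I_n)$, the density of $\bm Y$ is $L_{P,\bm\pi}$ and that of $\bm Z/\sigma$ is $L_{\tau P,\bm\pi}$. The average of $L_{p,\bm\pi}$ over all patterns is $\bar L_p$. We write $\E_0$ for expectation under $\mathcal N(\bm0,\bm I_n)$, and set
\[
\dB:=\frac{kP^2}4,\qquad \dW:=\frac{k(\tau P)^2}{4}=\frac{\dB}{\sigma^4}.
\]

\begin{Lemma}\label{lem:scalar}
For $p\le1/2$, we have $\E_0L_{p,\bm\pi}^2\le e^{kp^2}$ and $\E_0\bar L_p^2\le e^{kp^2/b}$. For fixed $a\in(0,2)$, as $p\to0$ and uniformly in $k$ and $b$,
\[
\log\E_0L_{p,\bm\pi}^a=\frac{kp^2}4\big(a(a-1)+O(p)\big),\qquad
\E_0[\bar L_p\log\bar L_p]\le(1+O(p))\frac{kp^2}{4b}.
\]
\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

\section{Distortion and Key Analysis Over AWGN Channels}
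\subsection{Random Coding, Decoding and Estimation}
Draw $KM$ patterns $\bm\pi^{sw}$, $s\in\langle K\rangle$, $w\in\langle M\rangle$, independently and uniformly. They form the public codebook $\mathcal C$. Alice draws a private index $W$ uniformly from $\langle M\rangle$ and uses the pattern $\bm\pi^{SW}$. Fix $\rho\in(0,1/3)$. Bob declares $\hat W=w$ if $w$ is the only index with
\[
\log L_{P,\bm\pi^{Sw}}(\bm Y)>\gamma:=(1-2\rho)\dB.
\]
He then estimates $\bm U$ from the slots of that pattern.

\begin{Lemma}\label{lem:rel}
Suppose that $P\to0$, $\dB\to\infty$, $\dB/b$ is bounded, and $M=\lfloor e^{(1-3\rho)\dB}\rfloor$. Then $\mathbb P(\hat W\ne W)$, averaged over $\mathcal C$, tends to zero. Every sequence of codebooks with $\mathbb P(\hat W\ne W)\to0$ satisfies
\begin{equation}\label{achgain}
G\ge(1-o(1))kP\quad\text{and, for the binary source,}\quad \Gh\ge\Big(\frac2\pi-o(1)\Big)kP.
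\end{equation}
\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

\subsection{Resolvability Analysis}
Let $Q_{\bm Z,\mathcal C}$ be Willie's output law for the codebook $\mathcal C$. The source already randomizes the amplitudes, so the codebook has to conceal only their positions.

\begin{Lemma}\label{lem:res}
Let $p=\tau P$.
\begin{enumerate}
\item[(a)] If $M=1$ and $p\le1/2$, then
$\E_{\mathcal C}\D(Q_{\bm Z,\mathcal C}\|Q_0)\le e^{kp^2/b}-1+(e^{kp^2}-1)/K$.
\item[(b)] If $P\to0$, $\dW\to\infty$ and $\log(KM)\ge(1+3\rho)\dW$, then
$\E_{\mathcal C}\D(Q_{\bm Z,\mathcal C}\|Q_0)\le(1+o(1))\dW/b+o(1)$.
\end{enumerate}
\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

\subsection{Existence of the Codebooks and Achievability Bound}
\begin{Theorem}\label{thm:ach}
Let $\sigma>0$ and $k\le n$. Suppose that $P\to0$, $\dW\to\infty$,
\[
\limsup\frac{\dW}{b}<\delta,\qquad\text{and}\qquad\liminf\frac{\log K}{\dW}>1-\sigma^4.
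\]
Then, for all large $n$, there are $(k,K,n,\sigma,\delta)$ codes satisfying \eqref{achgain}.
\end{Theorem}
\begin{proof}
Take $M$ as in Lemma~\ref{lem:rel}. Since $\dB=\sigma^4\dW$, a small enough $\rho$ gives $\log(KM)\ge(1+3\rho)\dW$ for large $n$. By Lemma~\ref{lem:res}(b) and Markov's inequality, the random codebook is covert with probability bounded away from zero. By Lemma~\ref{lem:rel} and Markov's inequality, its index error probability is $o(1)$ with probability tending to one. Some codebook has both properties.
\end{proof}

\begin{Remark}[Interpretation of the key size]
A pattern changes only the variance of the output, to leading order. The information that it leaks is therefore quadratic in the signal-to-noise ratio. Willie learns about $\dW$ nats, Bob learns about $\sigma^4\dW$, and the key makes up the difference. A codeword changes the mean, and this produces the factor $1-\sigma^2$ for messages. For $\sigma>1$, Theorem~\ref{thm:ach} applies with $K=1$.
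\end{Remark}

\subsection{Converse Bound}
The following inequality is the main tool of the paper. It does not involve the blocklength and assumes no structure in the encoder.

\begin{Theorem}\label{thm:ineq}
Let $\bm U$ satisfy \eqref{subg}, and let $P_{\bm X|\bm U,S}$ be any encoder with $\mathcal E:=\E\|\bm X\|^2<\infty$. For all $\lambda>1$, $\theta>0$ and integers $r\ge1$,
\begin{equation}\label{ineq}
G\le(1+\theta)\sqrt{\frac{kR(\lambda)}\lambda}+2(r+1)\lambda R(\lambda)
+\frac{\min\{k,(1+1/\theta)\lambda\mathcal E\}}{r}\log\frac\lambda{\lambda-1}.
\end{equation}
\end{Theorem}
\noindent\emph{Proof:} See the Appendix.

\begin{Remark}
For uncoded transmission with small $P$, we have $G\approx kP$ and $R(\lambda)\approx\lambda kP^2$, which matches the first term of \eqref{ineq}. It is known that a small divergence from noise prevents estimation of the signal $\bm X$ itself \cite{Banks}. Theorem~\ref{thm:ineq} transfers this to a source that is tied to $\bm X$ by an arbitrary random map.
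\end{Remark}

\begin{Remark}[Role of the replicas]
The proof compares the sensitivities of $\E[\bm U|\bm Y_\lambda]$ and $\E[\bm X|\bm Y_\lambda]$ to the noise. This comparison is weak in directions where the posterior variance of $\bm U$ is large, as happens when the observer hesitates between two patterns. Conditioning on $r$ posterior samples damps those directions by a factor $1/r$, and Pr\'ekopa's theorem \cite{Prekopa} shows that the comparison survives the conditioning. Posterior samples, or replicas, are a standard device in Bayesian inference \cite{LM}. The martingales that we use are those of the F\"ollmer process \cite{Lehec}.
\end{Remark}

\begin{Corollary}\label{cor:conv}
Let $\sigma<1$ and $\eta>0$. There are constants $C_\sigma$ and $C_{\sigma,\eta}$ such that every $(k,K,n,\sigma,\delta)$ code satisfies
\begin{align}
G&\le C_\sigma\sqrt{k\kappa},\label{conv1}\\
G&\le(1+\eta)\,2\sigma^2\sqrt{\frac{k\kappa}{1-\sigma^4}}+C_{\sigma,\eta}\sqrt{E_n\kappa}.\label{conv2}
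\end{align}
\end{Corollary}
\begin{proof}
If $\kappa>k$, then \eqref{conv1} follows from $G\le k$. Otherwise, apply \eqref{ineq} and \eqref{Rbound} with $\lambda=(1+\tau)/2$, $\theta=1$ and $r=\lceil\sqrt{k/\kappa}\rceil$.

If $\kappa>E_n$, then \eqref{conv2} follows from $G\le E_n$. Otherwise, fix $\theta\in(0,(\tau-1)/2)$. Since $\frac12\int_0^\tau R\le\kappa$, some $\lambda\in[1+\theta,\tau-\theta]$ satisfies
\[
\frac{R(\lambda)}\lambda\le\frac{4\kappa}{(\tau-\theta)^2-(1+\theta)^2}.
\]
Apply \eqref{ineq} with this $\lambda$ and $r=\lceil\sqrt{E_n/\kappa}\rceil$. The last two terms are at most a constant, depending on $\sigma$ and $\theta$, times $\sqrt{E_n\kappa}$. Because $\tau^2-1=(1-\sigma^4)/\sigma^4$, a small enough $\theta$ gives \eqref{conv2}.
\end{proof}

Theorems~\ref{thm:order} and \ref{thm:exact} follow from these bounds by the choice of $P$ made in the Appendix.

\subsection{Hard Decisions}
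Let the source be binary, let $\hat{\bm U}$ be an optimal decoder, and put $\bm h=\bm h(\bm Y,S):=\hat{\bm U}/\sqrt k$. Then $\|\bm h\|=1$ and $\E[\bm U\cdot\bm h]=\sqrt{\Gh}$. The vector $\bar{\bm h}:=\E[\bm h|\bm X,S]$ is the part of Bob's decision that Alice can predict. In view of \eqref{Rbound}, the next lemma says that this part carries little information when the key is short.

\begin{Lemma}\label{lem:common}
For every code and every $\eta\in(0,1)$, there are a variable $T$, generated from $(\bm X,S)$ with fresh randomness, and a function $\bm f(T,S)$ such that
\[
\|\bar{\bm h}-\bm f\|_{L^2}\le\eta,\qquad \I(\bm X;T|S)\le\lceil\eta^{-4}\rceil R(1).
\]
\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

On the other hand, the optimal hard gain forces almost all of Bob's decisions to be predictable.

\begin{Lemma}\label{lem:stable}
Suppose that a sequence of codes has $\Gh=(1-o(1))E_n$. Let $\bm V:=\bm h(\bm X+\bm N',S)$, where $\bm N'$ is a fresh standard normal vector. Then $\E\|\bm V-\bm h\|^2\to0$.
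\end{Lemma}
\noindent\emph{Proof:} See the Appendix.

Alice can generate $\bm V$ herself, and Bob recovers it almost exactly. It therefore acts as a message and needs the key of a message. The Appendix derives Theorem~\ref{thm:hard} from these two lemmas.

\section{Numerical Results and Discussion}
Table~\ref{tab:num} evaluates the leading terms for $n=10^{10}$, $\sigma^2=0.5$ and $\delta=0.1$. The entries omit all remainders and are not finite-blocklength guarantees. The unlimited-key gain is about $31\,623$ in every row.

\begin{table}[h]
\centering
\caption{Leading terms of the key length, in nats.}
\label{tab:num}
\begin{tabular}{ccc}
\toprule
$k$ & Optimal MSE, $(1-\sigma^4)\delta n/k$ & Optimal bit error rate, $(1-\sigma^2)\sqrt{n\delta}$\\
\midrule
$10^6$ & $750$ & $15\,811$\\
$10^7$ & $75$ & $15\,811$\\
$10^8$ & $7.5$ & $15\,811$\\
\bottomrule
\end{tabular}
\end{table}

A longer source shortens the key for the optimal MSE but not the key for the optimal bit error rate. The short key already provides a fraction $\sqrt{2/\pi}\approx0.80$ of the best value of $1-2\varepsilon_{\rm bit}$. By Theorem~\ref{thm:hard}(a), any first-order improvement on that fraction requires a key of order $\sqrt n$.

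\section{Conclusion}
When Willie has the better AWGN channel, the spare randomness of a long source replaces most of the secret key, but not all of it. For $\sqrt n\ll k\ll n$, the optimal MSE needs a key proportional to $n/k$, and time hopping attains the exact constant. The optimal bit error rate needs a key of order $\sqrt n$ for every $k\gg\sqrt n$.

We have determined only the order of $G^*$ when $k=O(\sqrt n)$, when $k$ is a fixed fraction of $n$, or when $K$ is bounded. The exact hard gain also remains open for keys shorter than \eqref{softkey}, and for keys of order $\sqrt n$ that fall short of \eqref{hardkey}.

\appendix
\subsection{Proof of Lemma \ref{lem:basic}}
\begin{proof}
(a) Apply \eqref{DV} to $Q_{\bm Z}$ and $Q_0$ with $f(\bm z)=a\|\bm z\|^2/(2\sigma^2)$, where $0<a<1$. Since $\E\|\bm Z\|^2=\E\|\bm X\|^2+n\sigma^2$,
\[
\frac{\E\|\bm X\|^2}{\sigma^2}\le\frac{2\delta}a+n\Big(\frac{-\log(1-a)}a-1\Big)\le\frac{2\delta}a+\frac{na}{2(1-a)}.
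\]
Choose $a/(1-a)=2\sqrt{\delta/n}$.

(b) Let $\bm m=\E[\bm U|T,S]$. Apply \eqref{DV} to $P_{\bm U|T,S}$ and $P_{\bm U}$ with $f(\bm u)=\bm m\cdot\bm u$. By \eqref{subg}, $\|\bm m\|^2\le2\D(P_{\bm U|T,S}\|P_{\bm U})$. As $\bm U$ is independent of $S$, averaging gives $\E\|\bm m\|^2\le2\I(\bm U;T|S)$. The Cauchy--Schwarz inequality yields \eqref{corr}. For noise-independent $T$,
\[
\I(\bm U;\bm Y_t|T,S)\le\E\,\D\big(\mathcal N(t\bm X,t\bm I_n)\|\mathcal N(\bm0,t\bm I_n)\big)=\tfrac t2\E\|\bm X\|^2.
\]
Thus $G\le2\I(\bm U;\bm Y|S)\le E_n$.

(c) Since $\bm Y_t$ is a sufficient statistic for the path up to time $t$, the function $R$ is nondecreasing. We have $\I(\bm X;\bm Y_t|S)=\frac t2\E\|\bm X\|^2-D(t)$. The I-MMSE relation \cite{GSV} states that, for inputs of finite energy, this information equals $\frac12\int_0^t(\E\|\bm X\|^2-R(u))\,du$. This gives the formula for $D$. Finally, $D(\tau)=\D(Q_{\bm Z}\|Q_0)+\I(S;\bm Z)\le\kappa$.
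\end{proof}

\subsection{Proof of Lemma \ref{lem:scalar}}
\begin{proof}
For the Gaussian and binary sources, respectively,
\[
l_p(z)=(1+p)^{-1/2}e^{pz^2/(2+2p)}\qquad\text{and}\qquad l_p(z)=e^{-p/2}\cosh(\sqrt p\,z).
\]
Let $N$ be standard normal and $x=l_p(N)-1$. Then $\E x=0$, and $\chi:=\E x^2$ equals $(1-p^2)^{-1/2}-1$ or $\cosh p-1$. Hence $\chi=p^2/2+O(p^4)$, and $\chi\le p^2$ for $p\le1/2$. The two second moments in the lemma equal $(1+\chi)^k$ and $(1+\chi/b)^k$, which proves the first claim.

In both cases $|\partial_pl_p(z)|\le(1+z^2)e^{pz^2/2}$, so $\E x^4=O(p^4)$. For $x\ge-1$,
\[
(1+x)^a=1+ax+\tfrac12a(a-1)x^2+O(|x|^3),\qquad (1+x)\log(1+x)\le x+\tfrac12x^2+|x|^3.
\]
The first relation gives the expansion of $\log\E_0L^a_{p,\bm\pi}$. Apply the second to the mean $\bar x$ of $b$ independent copies of $x$. We have $\E\bar x^2=\chi/b$ and $\E\bar x^4\le3\E x^4/b^2$, so $\E|\bar x|^3=O(p^3/b)$. Summing over the $k$ frames gives the last claim.
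\end{proof}

\subsection{Proof of Lemma \ref{lem:rel}}
\begin{proof}
By Markov's inequality and Lemma~\ref{lem:scalar}, the true pattern fails the test with probability at most
\[
e^{\rho\gamma}\,\E_0L_{P,\bm\pi}^{1-\rho}=e^{-(\rho^2+o(1))\dB}.
\]
Any other pattern is independent of $\bm Y$, whose density is $\bar L_P$. It therefore passes with probability at most $e^{-\gamma}\E_0\bar L_P^2\le e^{-\gamma+4\dB/b}$. The union bound over these patterns is $O(e^{-\rho\dB})$. This proves the first claim.

Now fix codebooks with $\mathbb P(\hat W\ne W)\to0$. Let $\bm F=\sqrt P\,\bm U+\bm N\in\mathbb R^k$ be Bob's observation in the true slots. Let $\hat{\bm F}$ be his observation in the decoded slots, replaced by $\bm0$ if no index is declared or if its squared norm exceeds $2k$. Then $\mathbb P(\hat{\bm F}\ne\bm F)\to0$. Since $\E\|\bm F\|^4=O(k^2)$, it follows that $\|\bm F-\hat{\bm F}\|_{L^2}=o(\sqrt k)$.

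The difference $\bm F-\hat{\bm F}$ is a function of $(\bm Y,W,S)$, and $2\I(\bm U;\bm Y,W|S)\le kP$. By \eqref{corr},
\[
\E[\bm U\cdot\hat{\bm F}]\ge k\sqrt P-\sqrt{kP}\,o(\sqrt k).
\]
Also $\E\|\hat{\bm F}\|^2=(1+o(1))k$. Therefore $G\ge(\E[\bm U\cdot\hat{\bm F}])^2/\E\|\hat{\bm F}\|^2\ge(1-o(1))kP$.

For the binary source, take signs coordinatewise, with $\sgn0=1$. Then
\[
\E[\bm U\cdot\sgn\bm F]=k(2\Phi(\sqrt P)-1)=(1+o(1))k\sqrt{2P/\pi},
\]
and $\|\sgn\bm F-\sgn\hat{\bm F}\|_{L^2}=o(\sqrt k)$. The same use of \eqref{corr} gives the bound on $\Gh$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:res}}
\begin{proof}
(a) The KL divergence is at most the $\chi^2$ divergence, whose ensemble average is
\[
\frac{K-1}K(\E_0\bar L_p^2-1)+\frac1K(\E_0L_{p,\bm\pi}^2-1).
\]
Now use Lemma~\ref{lem:scalar}.

(b) Let $\bm\pi$ be the transmitted pattern, and write $L=L_{p,\bm\pi}(\bm Z/\sigma)$ and $\bar L=\bar L_p(\bm Z/\sigma)$. Jensen's inequality over the other patterns gives
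\[
\E_{\mathcal C}\D(Q_{\bm Z,\mathcal C}\|Q_0)\le\E\log\Big(\bar L+\frac L{KM}\Big)
=\E_0[\bar L_p\log\bar L_p]+\E\log\Big(1+\frac{L}{KM\bar L}\Big).
\]
The first term is at most $(1+o(1))\dW/b$. For $x,y\ge0$,
\[
\log(1+xy)\le\log(1+x)+\log(1+y)\le x^\rho/\rho+y.
\]
Take $x=e^{\rho\dW}L/(KM)$ and $y=e^{-\rho\dW}/\bar L$. We have $\E[1/\bar L]=1$ and $\E L^\rho=\E_0L_{p,\bm\pi}^{1+\rho}$. By Lemma~\ref{lem:scalar}, the second term is at most $\rho^{-1}e^{-(\rho^2+o(1))\dW}+e^{-\rho\dW}$, which tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ineq}}
The proof has six steps. We reduce to a bounded input, introduce a convex potential, and represent two martingales by its derivatives. We then bound the initial value and the increments of the martingale that estimates the source, and combine the bounds.

\begin{proof}
(1) \emph{Reductions.} The right side of \eqref{ineq} is concave in $(R(\lambda),\mathcal E)$, and $\bm U$ is independent of $S$. It is therefore enough to treat a fixed value of the key, which we drop from the notation.

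We may also assume that $\bm X$ is bounded. To see this, replace $\bm X$ by $\bm X\mathbf 1\{\|\bm X\|\le j\}$. As $j\to\infty$, the input converges in $L^2$ and the observations are unchanged with probability tending to one. The minimum MSE of any bounded variable then converges, because a bounded estimator has nearly the same error in both models. Conditional expectation is an $L^2$ contraction, so the same holds for square-integrable variables. Hence $G$, $R(\lambda)$ and $\mathcal E$ all converge.

(2) \emph{A convex potential.} For $\bm y\in\mathbb R^n$ and $\bm\xi\in\mathbb R^k$, let
\[
\ell(\bm y,\bm\xi):=\log\E\exp\Big(\bm X\cdot\bm y-\frac\lambda2\|\bm X\|^2+\bm U\cdot\bm\xi\Big).
\]
This function is smooth and jointly convex, and $e^{\ell(\cdot,\bm0)}$ is the density of $\bm Y_\lambda$ relative to $\mathcal N(\bm0,\lambda\bm I_n)$. Its gradient and Hessian at $(\bm y,\bm0)$ are the mean and covariance of $(\bm X,\bm U)$ given $\bm Y_\lambda=\bm y$. We write
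\[
\bm v:=\E[\bm X|\bm Y_\lambda],\qquad\bm m:=\E[\bm U|\bm Y_\lambda].
\]
Locally uniformly in $\bm\xi$, the function $\ell$ grows at most linearly in $\|\bm y\|$ and its derivatives at most exponentially. This justifies the differentiations below.

Let $\varphi_s$ be the density of $\mathcal N(\bm0,s\bm I_n)$. For $0\le t<\lambda$, define
\begin{equation}\label{Psi}
\Psi_t(\bm y,\bm\xi):=-\frac1r\log\int e^{-r\ell(\bm w,\bm\xi)}\varphi_{\lambda-t}(\bm w-\bm y)\,d\bm w.
\end{equation}
Pr\'ekopa's theorem \cite{Prekopa} states that marginals of log-concave functions are log-concave. The integrand is log-concave in $(\bm w,\bm y,\bm\xi)$, so $\Psi_t$ is jointly convex.

Let $\nu_{t,\bm y}$ be the probability law of $\bm w$ proportional to the integrand at $\bm\xi=\bm0$. Substituting $\bm w=\bm y+\bm z$ and differentiating in $(\bm y,\bm\xi)$ gives, at $\bm\xi=\bm0$,
\begin{equation}\label{derivs}
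\nabla\Psi_t=\E_{\nu_{t,\bm y}}\nabla\ell,\qquad
\nabla^2\Psi_t=\E_{\nu_{t,\bm y}}\nabla^2\ell-r\Cov_{\nu_{t,\bm y}}(\nabla\ell).
\end{equation}
Differentiating the Gaussian kernel in \eqref{Psi} instead gives
\begin{equation}\label{cap}
\nabla^2_{\bm y}\Psi_t=\frac1r\Big(\frac{\bm I_n}{\lambda-t}-\frac{\Cov_{\nu_{t,\bm y}}(\bm w)}{(\lambda-t)^2}\Big)\preceq\frac{\bm I_n}{r(\lambda-t)}.
\end{equation}

(3) \emph{Replicas and martingales.} Put $\bm X^0=\bm X$. Given all other variables, draw $\bm X^1,\dots,\bm X^r$ independently from $P_{\bm X|\bm Y_\lambda}$. Let $\mathcal G_t$ be generated by $\bm X^0,\dots,\bm X^r$ and $(\bm Y_u)_{u\le t}$, and set
\[
\bm\Sigma:=\sum_{j=0}^r\bm X^j,\qquad\bm V_t:=\bm Y_t+(\lambda-t)\bm\Sigma.
\]
Relative to the product of $P_{\bm X}^{\otimes(r+1)}$ and Wiener measure, the replicas and the path $(\bm Y_u)_{u\le\lambda}$ have joint density
\[
\exp\Big(\bm\Sigma\cdot\bm Y_\lambda-\frac\lambda2\sum_{j=0}^r\|\bm X^j\|^2-r\ell(\bm Y_\lambda,\bm0)\Big).
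\]
Given $\mathcal G_0$, the process $\bm V$ is thus a Brownian motion started at $\lambda\bm\Sigma$ and reweighted by $e^{-r\ell(\bm V_\lambda,\bm0)}$. Consequently, the law of $\bm Y_\lambda=\bm V_\lambda$ given $\mathcal G_t$ is $\nu_{t,\bm V_t}$. By Girsanov's theorem,
\[
d\bm V_t=-r\nabla_{\bm y}\Psi_t(\bm V_t,\bm0)\,dt+d\tilde{\bm B}_t
\]
for a $(\mathcal G_t)$-Brownian motion $\tilde{\bm B}$. By \eqref{derivs},
\[
\bm v_t:=\E[\bm v|\mathcal G_t]=\nabla_{\bm y}\Psi_t(\bm V_t,\bm0),\qquad
\bm m_t:=\E[\bm m|\mathcal G_t]=\nabla_{\bm\xi}\Psi_t(\bm V_t,\bm0).
\]
Write the Hessian in blocks as
\begin{equation}\label{block}
\nabla^2\Psi_t(\bm V_t,\bm0)=\begin{pmatrix}\bm\Gamma_t&\bm A_t\\ \bm A_t^{\mathsf T}&\bm C_t\end{pmatrix}\succeq0,
\end{equation}
where $\bm A_t$ is $n\times k$. Since $\bm v_t$ and $\bm m_t$ are square-integrable martingales, It\^o's formula gives $d\bm v_t=\bm\Gamma_td\tilde{\bm B}_t$ and $d\bm m_t=\bm A_t^{\mathsf T}d\tilde{\bm B}_t$. Moreover, $\E[\bm m_1|\bm Y_1]=\E[\bm m|\bm Y_1]=\E[\bm U|\bm Y_1]$. Hence
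\begin{equation}\label{ito}
G\le\E\|\bm m_0\|^2+\int_0^1\E\|\bm A_t\|_F^2\,dt,\qquad
\int_0^\lambda\E\|\bm\Gamma_t\|_F^2\,dt\le R(\lambda).
\end{equation}

For $u<t$, \eqref{derivs} and the law of total covariance give
\[
\E[\bm\Gamma_t|\mathcal G_u]=\bm\Gamma_u+r\Cov(\bm v_t|\mathcal G_u)\succeq\bm\Gamma_u\succeq0.
\]
So $\E\|\bm\Gamma_t\|_F^2$ is nondecreasing in $t$. With \eqref{ito} and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{Gam}
\int_0^1\E\|\bm\Gamma_t\|_F\,dt\le\sqrt{R(\lambda)/\lambda}.
\end{equation}

(4) \emph{The initial value.} By convexity, for every $\bm\xi$,
\[
\Psi_0(\bm0,\bm\xi)\ge\Psi_0(\bm V_0,\bm0)-\bm v_0\cdot\bm V_0+\bm m_0\cdot\bm\xi.
\]
Two applications of Jensen's inequality and \eqref{subg} give
\[
\Psi_0(\bm0,\bm\xi)\le\int\ell(\bm w,\bm\xi)\varphi_\lambda(\bm w)\,d\bm w\le\log\E e^{\bm U\cdot\bm\xi}\le\tfrac12\|\bm\xi\|^2.
\]
Also, $e^{r\Psi_0(\bm y,\bm0)}=\E_{\nu_{0,\bm y}}e^{r\ell(\bm w,\bm0)}$, so Jensen's inequality gives
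\[
\E\Psi_0(\bm V_0,\bm0)\ge\E\ell(\bm Y_\lambda,\bm0)=D(\lambda)\ge0.
\]
Take $\bm\xi=\bm m_0$ and average. Each $\bm X^j$ has conditional mean $\bm v$ given $\bm Y_\lambda$, so
\begin{equation}\label{init}
\E\|\bm m_0\|^2\le2\E[\bm v_0\cdot\bm V_0]=2\lambda\E[\bm v\cdot\bm\Sigma]=2(r+1)\lambda R(\lambda).
\end{equation}

(5) \emph{The increments.} For a symmetric $k\times k$ matrix $\bm C$, let
\[
\psi(\bm C):=\tr(\bm C-(1+\theta)\bm I_k)_+=\max_{0\preceq\bm\Pi\preceq\bm I_k}\tr\big(\bm\Pi(\bm C-(1+\theta)\bm I_k)\big).
\]
This function is convex and monotone. Since the matrix in \eqref{block} is positive semidefinite, $\bm A_t=\bm\Gamma_t^{1/2}\bm O\bm C_t^{1/2}$ for some $n\times k$ matrix $\bm O$ of operator norm at most one. The $k\times k$ matrix $\bm H=\bm O^{\mathsf T}\bm\Gamma_t\bm O$ satisfies $\tr\bm H\le\sqrt k\|\bm\Gamma_t\|_F$. By \eqref{cap}, it also satisfies $0\preceq\bm H\preceq\bm I_k/(r(\lambda-t))$. Therefore
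\begin{equation}\label{incr}
\|\bm A_t\|_F^2=\tr(\bm H\bm C_t)\le(1+\theta)\sqrt k\,\|\bm\Gamma_t\|_F+\frac{\psi(\bm C_t)}{r(\lambda-t)}.
\end{equation}

Let $\bm C:=\Cov(\bm U|\bm Y_\lambda)$. By \eqref{derivs}, $\bm C_t\preceq\E[\bm C|\mathcal G_t]$, and hence $\E\psi(\bm C_t)\le\E\psi(\bm C)$. We claim that
\begin{equation}\label{psib}
\E\psi(\bm C)\le\min\{k,(1+1/\theta)\lambda\mathcal E\}.
\end{equation}
The first bound follows from $\psi(\bm C)\le\tr\bm C$ and $\E\|\bm U\|^2\le k$.

For the second, fix $\bm Y_\lambda=\bm y$. Let $\bm\Pi$ project onto the eigenspaces of $\bm C$ with eigenvalue above $1+\theta$, let $d$ be its rank, and put $a=\theta/(1+\theta)$. For an independent standard normal $\bm N$, \eqref{subg} gives
\[
\E_{P_{\bm U}}e^{a\|\bm\Pi\bm U\|^2/2}=\E e^{\sqrt a\,\bm N\cdot\bm\Pi\bm U}\le(1-a)^{-d/2}\le e^{a(1+\theta)d/2}.
\]
By \eqref{DV},
\[
\tfrac a2\tr(\bm\Pi\bm C)\le\D(P_{\bm U|\bm Y_\lambda=\bm y}\|P_{\bm U})+\tfrac a2(1+\theta)d.
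\]
Thus $\E\psi(\bm C)\le(2/a)\I(\bm U;\bm Y_\lambda)\le\lambda\mathcal E/a$, which proves \eqref{psib}.

(6) \emph{Conclusion.} Take expectations in \eqref{incr} and integrate over $t\in[0,1]$, using \eqref{Gam} and \eqref{psib}. Inserting the result and \eqref{init} into \eqref{ito} gives \eqref{ineq}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:order}}
\begin{proof}
The upper bound follows from $G\le k$, $G\le E_n$ and \eqref{conv1}.

For the lower bound, we may assume that $k\le n$. Otherwise Alice sends only $n$ of the symbols, and the minimum in the theorem is still $\sqrt n$. Take $M=1$ and $P=\sigma^2p$, where
\[
kp^2=c_0\min\{k,b,1+\log K\},\qquad c_0=\min\{1/4,\delta/5\}.
\]
Then $p\le1/2$. By convexity, $e^{c_0x}-1\le c_0(e^x-1)$. The bound in Lemma~\ref{lem:res}(a) is therefore at most $c_0(e-1)+c_0e\le\delta$, so some codebook is covert. Bob knows the pattern, and linear estimation gives
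\[
G\ge\frac{kP}{1+P}\ge\frac23\sigma^2\sqrt{c_0k\min\{k,b,1+\log K\}}.
\]
The claim follows because $kb\ge n/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Since $E_n=o(k)$, the bounds $G\le E_n$ and \eqref{conv2} give, for every sequence $K$,
\[
G^*\le(1+o(1))\,2\sigma^2\sqrt{\min\Big\{n\delta,\frac{k(\delta+\log K)}{1-\sigma^4}\Big\}}.
\]
This is the upper bound in \eqref{exact} when $K\to\infty$. As $k/n\to0$, it also shows that \eqref{softkey} is necessary.

For the lower bound, let $K\to\infty$, fix $\zeta\in(0,1)$, and define $P$ by
\[
kP=2\zeta\sigma^2\sqrt{\min\Big\{n\delta,\frac{k\log K}{1-\sigma^4}\Big\}},\qquad\text{so that}\qquad
\dW=\zeta^2\min\Big\{\frac{n\delta}k,\frac{\log K}{1-\sigma^4}\Big\}.
\]
Then $P\to0$, $\dW\to\infty$ and $b=(1+o(1))n/k$. The hypotheses of Theorem~\ref{thm:ach} hold, and letting $\zeta\to1$ proves \eqref{exact}. Finally, \eqref{softkey} implies $K\to\infty$, so its sufficiency follows from \eqref{exact}.
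\end{proof}

\subsection{Proof of Lemma \ref{lem:common}}
\begin{proof}
Given $(\bm X,S)$, generate $\bm X'$ by simulating Bob's observation with fresh noise and then sampling from the resulting posterior of the input. We first show that
\begin{equation}\label{replicainfo}
\I(\bm X;\bm X'|S)\le R(1).
\end{equation}
Fix the key and a bounded measurable function $g$. The function
\[
\ell_g(\bm y,\xi)=\log\E\exp\big(\bm X\cdot\bm y-\tfrac12\|\bm X\|^2+\xi g(\bm X)\big)
\]
is finite, smooth and jointly convex, and $\ell(\bm y):=\ell_g(\bm y,0)$ does not depend on $g$. Its tangent plane at $(\bm x+\bm N,0)$ gives
\[
\ell_g(\bm N,1)\ge\ell(\bm x+\bm N)-\bm x\cdot\E[\bm X|\bm Y=\bm x+\bm N]+\E[g(\bm X)|\bm Y=\bm x+\bm N].
\]
Average over a standard normal $\bm N$. By Jensen's inequality, the left side has mean at most $\log\E e^{g(\bm X)}$. The last term has mean $\E[g(\bm X')|\bm X=\bm x]$. Taking the supremum over $g$ yields, for almost every $\bm x$,
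\[
\D(P_{\bm X'|\bm X=\bm x}\|P_{\bm X})\le\E\big[\bm x\cdot\E[\bm X|\bm Y]-\ell(\bm Y)\,\big|\,\bm X=\bm x\big].
\]
Averaging over $\bm x$ and the key gives $R(1)-D(1)$ on the right, which proves \eqref{replicainfo}.

Let $\mathcal A$ map a square-integrable $\mathbb R^k$-valued function $\bm\phi(\bm X,S)$ to $\E[\bm\phi|\bm Y,S]$. Its adjoint is conditional expectation given $(\bm X,S)$. Thus
\[
\bar{\bm h}=\mathcal A^*\bm h,\qquad \mathcal A^*\mathcal A\bm\phi=\E[\bm\phi(\bm X',S)|\bm X,S].
\]
Choose $\bm\phi=(\mathcal A^*\mathcal A+\eta^2)^{-1}\bar{\bm h}$. Then
\[
\|\mathcal A\bm\phi\|_{L^2}^2+\eta^2\|\bm\phi\|_{L^2}^2=\E[\mathcal A\bm\phi\cdot\bm h]\le\|\mathcal A\bm\phi\|_{L^2}^2+\tfrac14.
\]
Hence $\|\bm\phi\|_{L^2}\le1/(2\eta)$ and $\|\bar{\bm h}-\mathcal A^*\mathcal A\bm\phi\|_{L^2}=\eta^2\|\bm\phi\|_{L^2}\le\eta/2$.

Let $T=(\bm X'_1,\dots,\bm X'_j)$ consist of $j=\lceil\eta^{-4}\rceil$ copies of $\bm X'$, independent given $(\bm X,S)$. Put $\bm f=\frac1j\sum_i\bm\phi(\bm X'_i,S)$. Then
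\[
\|\bm f-\mathcal A^*\mathcal A\bm\phi\|_{L^2}\le\|\bm\phi\|_{L^2}/\sqrt j\le\eta/2.
\]
Conditional independence and \eqref{replicainfo} give $\I(\bm X;T|S)\le jR(1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}
We begin with identities that hold for every code. Given $(\bm X,S)$, expand $\bm N\mapsto\bm h(\bm X+\bm N,S)$ in Hermite polynomials. Let $w_d$ be the squared $L^2$ norm of the part of degree $d$, averaged over $(\bm X,S)$. Then $\sum_dw_d=1$, and the part of degree zero is $\bar{\bm h}$.

For $\lambda>1$, let $\bm h_\lambda:=\E[\bm h|\bm Y_\lambda,S]$. The vector $\bm Y_1-\bm Y_\lambda/\lambda$ is independent of $(\bm U,S,\bm X,\bm Y_\lambda)$, and $\bm B_1$ and $\bm B_\lambda/\sqrt\lambda$ have correlation $\lambda^{-1/2}$. Together with Mehler's formula, this gives
\begin{equation}\label{hermite}
\E[\bm U\cdot\bm h_\lambda]=\sqrt{\Gh},\qquad
\|\bm h_\lambda\|_{L^2}^2=\sum_{d\ge0}w_d\lambda^{-d},\qquad
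\|\bm h_\lambda-\bar{\bm h}\|_{L^2}^2=\sum_{d\ge1}w_d\lambda^{-d}.
\end{equation}

\begin{proof}
By Lemma~\ref{lem:basic} and \eqref{hermite}, $\Gh\le\lambda E_n\|\bm h_\lambda\|^2_{L^2}$. For every fixed $\lambda>1$, the hypothesis therefore gives
\begin{equation}\label{stab}
\sum_{d\ge0}w_d\lambda^{-d}\ge\frac{1-o(1)}\lambda.
\end{equation}
We now use the rotation argument of Kindler and O'Donnell \cite{KO}. Let $\bm N_\alpha=\bm B_1\cos\alpha+\bm N'\sin\alpha$, and define
\[
\Delta(\alpha):=\E\|\bm h(\bm X+\bm N_0,S)-\bm h(\bm X+\bm N_\alpha,S)\|^2=2-2\sum_dw_d\cos^d\alpha.
\]
The squared distance here is $4/k$ times a Hamming distance, so it satisfies the triangle inequality. The pairs $(\bm N_{i\alpha},\bm N_{(i+1)\alpha})$ all have the same law. Hence $\Delta(\pi/2)\le j\Delta(\pi/(2j))$ for each integer $j\ge2$. Applying \eqref{stab} with $1/\lambda=\cos(\pi/(2j))$, we obtain
\[
\limsup_{n\to\infty}\E\|\bm V-\bm h\|^2=\limsup_{n\to\infty}\Delta(\pi/2)\le2j\Big(1-\cos\frac\pi{2j}\Big)\le\frac{\pi^2}{4j}.
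\]
Let $j\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}
\begin{proof}
(1) \emph{Part (a).} If $g$ takes values in $\{-1,1\}$ and $\bm N$ is standard normal, then $\|\E[g(\bm N)\bm N]\|\le\E|N_1|=\sqrt{2/\pi}$. Applying this to each decision gives $w_1\le2/\pi$. By \eqref{hermite},
\[
\|\bm h_\lambda-\bar{\bm h}\|_{L^2}^2\le\frac2{\pi\lambda}+\frac1{\lambda^2}.
\]
Fix $\lambda>1$ and $\eta\in(0,1)$, and take $T$ and $\bm f$ from Lemma~\ref{lem:common}. By \eqref{Rbound}, $R(1)=o(E_n)$. Hence
\[
\I(\bm U;T|S)\le\I(\bm X;T|S)=o(E_n),\qquad 2\I(\bm U;T,\bm Y_\lambda|S)\le(\lambda+o(1))E_n.
\]
Apply \eqref{corr} to both terms of
\[
\sqrt{\Gh}=\E[\bm U\cdot\bm f]+\E[\bm U\cdot(\bm h_\lambda-\bm f)].
\]
Since $\|\bm f\|_{L^2}\le2$, the first term is $o(\sqrt{E_n})$. It follows that
\[
\limsup_{n\to\infty}\sqrt{\frac{\Gh}{E_n}}\le\sqrt{\frac2\pi+\frac1\lambda}+\eta\sqrt\lambda.
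\]
Let $\eta\to0$ and then $\lambda\to\infty$. The equality statement follows from Theorem~\ref{thm:ach}, with $P$ chosen as in the proof of Theorem~\ref{thm:exact}.

(2) \emph{Necessity in part (b).} Take codes with $\Gh=(1-o(1))E_n$, and let $\bm V$ be as in Lemma~\ref{lem:stable}. Fix $q>0$. With a fresh standard normal vector $\bm N''$, define
\[
\bm T=\sqrt{qE_n}\,\bm V+\bm N'',\qquad J=\I(\bm T;\bm V|S),\qquad\hat{\bm V}=\E[\bm V|\bm T,S].
\]
We first bound $J$ from below. The I-MMSE relation and the monotonicity of the MSE give $\E\|\bm V-\hat{\bm V}\|^2\le2J/(qE_n)$. Data processing gives $\I(\bm U;\bm T|S)\le J$ and $2\I(\bm U;\bm V,\bm T|S)\le E_n$. By \eqref{corr},
\begin{equation}\label{Jlow}
\sqrt{\Gh}=\E[\bm U\cdot\hat{\bm V}]+\E[\bm U\cdot(\bm V-\hat{\bm V})]\le\sqrt{2J}\,(1+q^{-1/2}).
\end{equation}
Next, Bob learns almost all of this information. By Lemma~\ref{lem:stable},
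\[
J-\I(\bm T;\bm Y_1|S)=\I(\bm T;\bm V|\bm Y_1,S)\le\tfrac12qE_n\,\E\|\bm V-\bm h\|^2=o(E_n).
\]

The variable $\bm T$ is noise-independent. The argument for Lemma~\ref{lem:basic}(c), conditioned on $(\bm T,S)$, shows that $t\mapsto D(t)+\I(\bm T;\bm Y_t|S)$ is convex and vanishes at zero. Comparing its values at $\tau$ and $1$ gives
\[
\kappa+J\ge D(\tau)+\I(\bm T;\bm Y_\tau|S)\ge\tau\,\I(\bm T;\bm Y_1|S)\ge\tau J-o(E_n).
\]
With \eqref{Jlow}, this yields $\kappa\ge\frac12(\tau-1)(1+q^{-1/2})^{-2}E_n-o(E_n)$. Since $(\tau-1)\sigma^2=1-\sigma^2$, letting $q\to\infty$ proves \eqref{hardkey}.

(3) \emph{Sufficiency in part (b).} We quantize the source and use a covert message code. In nats, \cite[Theorem 1]{Yu} gives the following. For fixed $\sigma<1$, $\delta'>0$, $\mu\in(1/2,1)$ and $\epsilon\in(0,1/2)$, there are codes with $M$ messages and $K_0$ keys such that
\[
\log M=(\mu\sigma^2+o(1))\sqrt{n\delta'},\qquad
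\log K_0=\Big(\frac{1-\mu^2\sigma^2}\mu+o(1)\Big)\sqrt{n\delta'}.
\]
Their maximal error probability is at most $\epsilon$. Their divergence at Willie is at most $\delta'$ when the message and key are independent and uniform.

Fix $\zeta\in(0,1)$ and put $\delta'=\zeta^2\delta$. By \eqref{hardkey}, $K/K_0\to\infty$ when $\mu$ is close enough to one. If $S\le K_0\lfloor K/K_0\rfloor$, both parties use $S$ modulo $K_0$. Otherwise, which has probability $o(1)$, Alice uses a private uniform key. The key that Alice uses is then exactly uniform.

Define $\varrho>0$ by $k\varrho^2=2\zeta\log M$, so that $\varrho\to0$ and $k\varrho^2\to\infty$. Draw $\bm c_1,\dots,\bm c_M$ independently and uniformly from $\{-1,1\}^k$. Let $W$ be uniform on $\langle M\rangle$, and obtain $\tilde{\bm U}$ from $\bm c_W$ by flipping each entry independently with probability $(1-\varrho)/2$. The soft-covering lemma \cite{Hayashi,Cuff} bounds the expected total variation distance between the law of $\tilde{\bm U}$ and the uniform law by
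\[
\mathbb P(\imath>\gamma')+\tfrac12\sqrt{e^{\gamma'}/M},\qquad\text{where }\imath=\sum_{i=1}^k\log(1+\varrho\,c_{W,i}\tilde U_i),
\]
for every $\gamma'$. The sum $\imath$ has mean $(\zeta+o(1))\log M$ and variance $O(\log M)$. With $\gamma'=\frac{1+\zeta}2\log M$, the bound tends to zero.

Fix vectors $\bm c_w$ for which the distance tends to zero, and couple $\bm U$ with $(\tilde{\bm U},W)$ so that $\mathbb P(\bm U\ne\tilde{\bm U})\to0$. Alice draws $W$ from its conditional law given $\bm U$ and sends it with the message code. Since $W$ is exactly uniform and independent of the key, the transmission is covert. Bob outputs $\bm c_{\hat W}$.

By Chebyshev's inequality, $\bm U\cdot\bm c_{\hat W}\ge(1-o(1))k\varrho$ outside an event of probability at most $\epsilon+o(1)$. By \eqref{subg}, $\E\max_w(\bm U\cdot\bm c_w)^2\le C_1k\log M$ for an absolute constant $C_1$. The Cauchy--Schwarz inequality on the exceptional event gives
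\[
\sqrt{\Gh}\ge(1-\epsilon-o(1))\sqrt{2\zeta\log M}-\sqrt{C_1(\epsilon+o(1))\log M}.
\]
Here $2\log M=(\mu\zeta+o(1))E_n$. Letting $\epsilon\to0$, $\mu\to1$ and $\zeta\to1$ shows that $\liminf\Gh^*/E_n\ge1$. The matching upper bound is $\Gh\le G\le E_n$.
\end{proof}

\end{document}
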